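# Asymptotics of all orders for quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ copies of a state $\rho$ are tested against $n$ copies of a state $\sigma$, with a fixed bound on the error of the first kind. The logarithm of the minimal error of the second kind is known up to a bounded remainder. We show that, when $\rho$ and $\sigma$ do not commute, this remainder has an asymptotic expansion to every order in $n^{-1/2}$. The coefficients are smooth, and in the lattice case they depend periodically on a phase. The only further hypothesis is an arithmetic condition, which holds for almost every pair of states and for every pair with algebraic entries.

For commuting states such an expansion never exists. Thus noncommutativity makes the tradeoff between the two errors smoother than it can be for distributions on a finite set. We also show that the arithmetic condition cannot be dropped.

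## 1. Introduction

We are given $n$ independent quantum systems, which are either all in the state $\rho$ or all in the state $\sigma$, and we must decide between the two hypotheses by a joint measurement. Let $\beta_n^*(\varepsilon)$ be the least probability of wrongly accepting $\rho$, among tests that wrongly reject $\rho$ with probability at most $\varepsilon$. We ask how precisely $\beta_n^*(\varepsilon)$ can be described for large $n$.

For probability distributions, the answer goes back to Strassen [18], who expanded $-\log\beta^*_n(\varepsilon)$ down to the constant term. On a finite sample space such an expansion cannot be continued indefinitely. The log-likelihood ratio has atoms of polynomial size, and these obstruct the Edgeworth expansion at a finite order; see [6].

In the quantum case, Hiai and Petz [11] and Ogawa and Nagaoka [16] identified the leading term as $nD$, where $D$ is the relative entropy. Li [12] and, independently, Tomamichel and Hayashi [19] found the second-order term, which involves the relative variance $V$. Li also placed the next term between a constant and $2\log n$. The second-order result was extended beyond identical copies in [5]. Recently Cheng and Liu [3] proved the upper bound, and Grootveld and Wilde [10] the lower bound, in

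$$-\log\beta_n^*(\varepsilon)=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1). \tag{1}$$

Here $\Phi$ is the standard normal distribution function. To our knowledge, (1) is the most precise result in the literature. It determines $\beta_n^*(\varepsilon)$ up to a constant factor, and it does not say whether the remainder converges.

In this paper we replace the remainder in (1) by a complete asymptotic series

$$c_0+c_1n^{-1/2}+c_2n^{-1}+c_3n^{-3/2}+\cdots$$

for noncommuting states. So $\beta_n^*(\varepsilon)$ is described with relative error smaller than any prescribed power of $n$. Likewise, the Gaussian limit in Li's main theorem becomes the first term of a complete series. The states may have repeated eigenvalues, $\rho$ may be singular, and the lattice case is included. Under a mild arithmetic condition, and for $V>0$, the expansion exists if and only if the states do not commute.

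The closest result of this type is due to Nuradha, Bhalerao, Hirche, Wilde and Xu [14]. For noncommuting states satisfying a quantitative nonlattice condition, they expand the error of *symmetric* testing to all orders. They compare that error with a classical functional of the Nussbaum–Szkoła distributions [15], which is exponentially accurate in the Chernoff regime. Our regime is different, and we do not reduce it to a classical problem.

We start instead from a version of the trace formula conjectured by Beigi, Hirche and Tomamichel [2] and proved by Liu, Hirche and Cheng [13]. It involves complex powers of a decreasing matrix function. Noncommutativity forces this function to vary slowly in trace norm, and monotonicity turns slow variation into operator inequalities. These let us continue the complex powers analytically, with bounds that do not depend on the dimension. To obtain the expansion in $n$, we then adapt Götze's scheme for symmetric functions of many weights [8, 9].

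Section 2 states the main result, and Section 3 proves it. Section 4 shows that its hypotheses are needed. Section 5 contains some remarks, and the Appendix proves the preparatory lemmas.

## 2. Asymptotics of all orders

Let $\rho,\sigma$ be states on a Hilbert space of dimension $d<\infty$, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Restricting the space, we assume $\sigma>0$. Logarithms are natural. Put

$$D=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad V=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D^2,$$

and write $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$. A test $0\le T\le 1$ has errors $\alpha_n(T)=\operatorname{Tr}\rho_n(1-T)$ and $\beta_n(T)=\operatorname{Tr}\sigma_nT$. Define

$$\begin{aligned}
\beta_n^*(\varepsilon)&=\min\{\beta_n(T):\alpha_n(T)\le\varepsilon\},\\
\alpha_n^*(x)&=\min\{\alpha_n(T):\beta_n(T)\le \exp(-nD-x\sqrt n-\tfrac12\log n)\}.
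\end{aligned}$$

Li's theorem [12, Theorem 2] states that, for $V>0$, we have $\alpha_n^*(x)\to\Phi(x/\sqrt V)$, and that the same holds with any $o(\sqrt n)$ in place of $\frac12\log n$.

Let $\rho=\sum_\lambda\lambda E_\lambda$ and $\sigma=\sum_\mu\mu Q_\mu$ be the spectral decompositions. The Nussbaum–Szkoła variable $Z$ takes the value $\log(\lambda/\mu)$ with probability $\lambda\operatorname{Tr}E_\lambda Q_\mu$. It has mean $D$ and variance $V$ [12, Lemma 3]. Fix one of its values $Z_0$, and let $\mathcal D$ be the finite set of nonzero differences of its values.

**Definition 1.** An irrational number $\vartheta$ is *exponentially approximable* if, for some $c>0$, we have $\operatorname{dist}(k\vartheta,\mathbb Z)\le e^{-ck}$ for infinitely many integers $k\geq1$. The pair $(\rho,\sigma)$ is *tame* if no ratio of two elements of $\mathcal D$ is exponentially approximable. It is *lattice* if all these ratios are rational, and then $\ell$ denotes the largest number with $\mathcal D\subset\ell\mathbb Z$.

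A *coefficient function* is a smooth real function of $(x,\phi)\in\mathbb R^2$ that is $\ell$-periodic in $\phi$ if the pair is lattice, and independent of $\phi$ otherwise. We put $\phi_n(x)=x\sqrt n+n(D-Z_0)$.

Lattice pairs are tame. So are all pairs with algebraic entries. Indeed, for positive algebraic $\xi_1,\xi_2$, Baker's theorem [1, Theorem 3.1] bounds every nonzero integer combination $|k_1\log\xi_1+k_2\log\xi_2|$ below by $(2+|k_1|+|k_2|)^{-C}$.

Lebesgue-almost every pair is tame as well. The logarithms of the eigenvalue ratios of $\rho$ and of $\sigma$ have a joint density. A ratio of two integer linear forms in them is therefore a rational constant or has a density, while the exponentially approximable numbers form a null set.

Our main result is as follows. Noncommuting states always have $V>0$; see Section 3.1.

**Theorem 2.** *Let $(\rho,\sigma)$ be tame, with $\rho\sigma\ne\sigma\rho$. There are coefficient functions $a_1,a_2,\dots$ and $c_0,c_1,\dots$ such that, for every $m\ge1$,*

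$$\alpha_n^*(x)=\Phi\Big(\frac x{\sqrt V}\Big)+\sum_{j=1}^{m-1}\frac{a_j(x,\phi_n(x))}{n^{j/2}}+O(n^{-m/2}) \tag{2}$$

*and, with $\varepsilon=\Phi(x/\sqrt V)$,*

$$-\log\beta_n^*(\varepsilon)=nD+x\sqrt n+\frac12\log n+\sum_{j=0}^{m-1}\frac{c_j(x,\phi_n(x))}{n^{j/2}}+O(n^{-m/2}). \tag{3}$$

*Both hold uniformly for $x$ in compact sets.*

Because (2) is uniform, any other term $o(\sqrt n)$ in the constraint can be absorbed into $x$.

We reformulate the theorem in the form in which it will be proved. Consider the minimal weighted error

$$R_n(t)=\min_T\{\alpha_n(T)+e^{nD+t}\beta_n(T)\}=1-\operatorname{Tr}(\rho_n-e^{nD+t}\sigma_n)_+ .$$

**Theorem 3.** *Under the hypotheses of Theorem 2, there are coefficient functions $b_1,b_2,\dots$ such that, for every $m\ge1$ and uniformly in $x\in\mathbb R$,*

$$R_n(x\sqrt n)=\Phi\Big(\frac x{\sqrt V}\Big)+\sum_{j=1}^{m-1}\frac{b_j(x,\phi_n(x))}{n^{j/2}}+O(n^{-m/2}). \tag{4}$$

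*Moreover, the function $P(x,\phi)=\partial_x\Phi(x/\sqrt V)+\partial_\phi b_1(x,\phi)$ satisfies $P-\partial_\phi P>0$ everywhere.*

The last assertion makes the Legendre transform from (4) to (2) and (3) nondegenerate.

## 3. Proof of main result

The function $R_n$ is a distribution function, and we study its characteristic function. After some preparations, we show that this function is negligible away from a discrete set of frequencies, and we expand it near that set. Fourier inversion then gives Theorem 3, from which Theorem 2 follows.

### 3.1. Preparations

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-K})$ for every $K$, and $\hat g(\theta)=\int e^{i\theta u}g(u)\,du$. Put

$$S=-\operatorname{Tr}\rho\log\rho,\qquad X=\log\rho+S\ \text{ on }\operatorname{supp}\rho,\qquad Y=\log\sigma-\operatorname{Tr}\rho\log\sigma .$$

Then $\operatorname{Tr}\rho X=\operatorname{Tr}\rho Y=0$. Let $X_n,Y_n$ be the sums of $X,Y$ over $n$ systems. Operators of the form $\rho_n^{1/2}(\cdot)\rho_n^{1/2}$ are regarded as acting on $\operatorname{supp}\rho_n$, and so are the operators commuting with $\rho_n$ that multiply them. Define

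$$\Theta(\theta)=\rho^{1/2}e^{i\theta Y}\rho^{1/2},\qquad \hat Z(s)=\mathrm E\,e^{is(Z-D)}=\operatorname{Tr}\rho e^{isX}e^{-isY}.$$

Let $\Omega=\{\log(\mu/\mu'):\mu\ne\mu',\ Q_\mu\rho Q_{\mu'}\ne0\}$. This set is nonempty because the states do not commute. If $Q_\mu\rho Q_{\mu'}\ne0$, then $Q_\mu E_\lambda Q_{\mu'}\ne0$ for some $\lambda>0$. Hence $\Omega\subseteq\mathcal D$, and $V>0$. Put

$$\Gamma=\{\theta:e^{i\theta\omega}=1\ \ \forall\omega\in\Omega\},\qquad \Lambda=\{\theta:e^{i\theta\omega}=1\ \ \forall\omega\in\mathcal D\}\subseteq\Gamma .$$

The group $\Gamma$ is either $\{0\}$ or $(2\pi/\ell_0)\mathbb Z$ for some $\ell_0>0$. The group $\Lambda$ is $(2\pi/\ell)\mathbb Z$ for lattice pairs and $\{0\}$ otherwise. Fix $\eta\in(0,1)$ such that $\eta|\omega|\le1$ for all $\omega\in\mathcal D$. Distinct points of $\Gamma$ are then more than $4\eta$ apart.

**Lemma 4.** (a) *For $\gamma\in\Gamma$, the unitary $e^{i\gamma Y}$ commutes with $\rho$. For $\gamma\in\Lambda$, we have $e^{i\gamma X}e^{-i\gamma Y}=\hat Z(\gamma)=e^{i\gamma(Z_0-D)}$ on $\operatorname{supp}\rho$.*

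(b) *$\|\Theta(\theta)\|_1\le e^{-c\theta^2}$ for $|\theta|\le\eta$, with some $c>0$.*

(c) *For each $\upsilon>0$ there is $c_\upsilon>0$ such that $\|\Theta(\theta)\|_1\le1-c_\upsilon e^{-\upsilon|\theta|}$ when $\operatorname{dist}(\theta,\Gamma)\ge\eta$, and $|\hat Z(\gamma)|\le1-c_\upsilon e^{-\upsilon|\gamma|}$ when $\gamma\in\Gamma\setminus\Lambda$.*

Let $F(u)=1/(1+e^u)$, and let $g=-F'$ be the logistic density, so that $\hat g(\theta)=\pi\theta/\sinh\pi\theta$. Our basic objects are

$$M_n(u)=\rho_n^{1/2}F(Y_n+u)\rho_n^{1/2},\qquad \Psi_n(u,s)=e^{isnS}\operatorname{Tr}M_n(u)^{1+is}.$$

The next lemma is the trace formula of [2, 13], continued to imaginary exponents.

**Lemma 5.** *$R_n$ is a distribution function with a density. Its characteristic function is*

$$\chi_n(s)=\int e^{is(u+nS)}\operatorname{Tr}\big[M_n(u)^{is}(-M_n'(u))\big]\,du=\frac{-1}{1+is}\int e^{isu}\,\partial_u\Psi_n(u,s)\,du. \tag{5}$$

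*We have $|\chi_n(s)|\le|1+is|^{-1}$ and $|\chi_n'(s)|\le Cn$. For every $\delta>0$,*

$$\int_{|u|\ge n^{1/2+\delta}}|\partial_u\Psi_n(u,s)|\,du\le|1+is|\,O(n^{-\infty}). \tag{6}$$

We also need three general facts. Their constants do not depend on the size of the matrices.

**Lemma 6.** *Let $A$ be Hermitian and $B\ge0$, with trace norms at most $C_1$. For real $s$,*

$$\|A_+^{1/2+is}-B^{1/2+is}\|_2+\|A_+^{1+is}-B^{1+is}\|_1\le C(1+|s|)\,\|A-B\|_1^{1/2},$$

*where $C$ depends only on $C_1$.*

**Lemma 7.** *Let $N$ be a smooth nonincreasing function from $\mathbb R$ to positive semidefinite matrices, with $\|N^{(L+1)}\|_1\le C_1$ everywhere. For $q\in\mathbb R$ and $0<r\le1$, there is a matrix $N_*>0$ such that*

$$\|N_*-N(q)\|_1\le Cr^{L+1},\qquad \pm N^{(l)}(q)\le Cr^{-l}N_*\quad(1\le l\le L),$$

*where $C$ depends only on $L$ and $C_1$.*

**Lemma 8.** *Put $\kappa_n=n^{-1/2}$, and let $(f_n)$ be a sequence in a Banach space. Suppose that, for every $m\geq1$, the divided difference of $f_n,\dots,f_{n+m}$ at the nodes $\kappa_n,\dots,\kappa_{n+m}$ is $O(n^{1/4})$. Then $f_n$ has an asymptotic expansion to all orders in nonnegative integer powers of $\kappa_n$.*

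Lemmas 4–8 are proved in the Appendix.

### 3.2. A holomorphic model

Fix integers $m,K\ge1$, a number $0<\delta\le1/40$, and a large integer $L$. Put

$$h=n^{-1/2},\qquad r=n^{-\delta},\qquad\text{so that } h\le r^{20}.$$

We treat the sample sizes $\nu=n,\dots,n+m$ together. Constants may depend on $m,K,\delta,L$, and $n$ is large in terms of these parameters.

We write $A\approx B$ if the difference, measured in trace norm for operators, is $O(n^{C_0-c_*L})$ with $C_0$ and $c_*>0$ independent of $L$. Such errors may be multiplied by a fixed power of $n$. A quantity that does not depend on $L$ and is $\approx0$ is $O(n^{-\infty})$.

For a vector of weights $w=(w_1,\dots,w_k)$, let $Y_w$ be the sum over $i$ of $w_iY$ acting on the $i$th system. Define $X_w$ likewise, and put $\rho_w=\rho^{\otimes k}$. Call a real $w$ *admissible* if $\max|w_i|\le h$ and $\sum w_i^2\ge1/2$. An example is the vector $w^\nu$ with $\nu$ entries equal to $\kappa_\nu$.

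Fix an even Schwartz probability density $g_0$ with $\operatorname{supp}\hat g_0\subset[-\eta,\eta]$. Put $F_0(u)=\int_u^\infty g_0$ and

$$N_w(q)=\rho_w^{1/2}F_0\big((Y_w+q)/h\big)\rho_w^{1/2}.$$

This function is positive and nonincreasing. For $l\ge1$,

$$N_w^{(l)}(q)=-\frac1{2\pi}\int(i\xi)^{l-1}\hat g_0(h\xi)e^{i\xi q}\bigotimes_i\Theta(w_i\xi)\,d\xi. \tag{7}$$

By Lemma 4(b), $\|N_w^{(l)}(q)\|_1\le C_l$ for admissible $w$ and all $l\ge0$, uniformly in $n$ and $q$. This is the key consequence of noncommutativity.

We now express $M_\nu$ through derivatives of $N_{w^\nu}$, in the manner of the Sommerfeld expansion. Define $A_l(\kappa,\phi)$ by the Taylor series in $\xi$

$$\frac{\Sigma(\kappa\xi,\phi)}{\hat g_0(h\xi)}\sim\sum_{l\ge0}A_l(\kappa,\phi)(i\xi)^l,\qquad \Sigma(\theta,\phi)=\sum_{\gamma\in\Gamma}\frac{\pi\theta\,e^{i\gamma\phi}}{\sinh\pi(\gamma+\theta)}.$$

Then $A_0=1$, and $A_l$ is a homogeneous polynomial of degree $l$ in $(\kappa,h)$. Its coefficients are Fourier series over $\Gamma$, bounded and holomorphic on $|\operatorname{Im}\phi|<3$. They are real for real $\phi$, because $\overline{\Sigma(\theta,\phi)}=\Sigma(-\theta,\phi)$ for real arguments. For real arguments put

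$$\mathcal M_w(q,\kappa,\phi)=\sum_{l=0}^LA_l(\kappa,\phi)N_w^{(l)}(q),\qquad J_w(q,\kappa,\phi,s)=\mathcal M_w(q,\kappa,\phi)_+^{1+is}\,\rho_w^{-is}.$$

By Lemma 4(a), any Fourier series over $\Gamma$ evaluated at $Y_\nu+u$ commutes with $\rho_\nu$ and $Y_\nu$. So it makes sense to substitute $Y_\nu+u$ for $\phi$.

**Lemma 9.** *Uniformly in $u\in\mathbb R$,*

$$\|M_\nu(u)-\mathcal M_{w^\nu}(\kappa_\nu u,\kappa_\nu,Y_\nu+u)\|_1=O(h^{L+1}). \tag{8}$$

*With $g_\Gamma(\phi)=\sum_{\gamma\in\Gamma}\hat g(\gamma)e^{i\gamma\phi}$, we also have*

$$\|M_n'(u)-h\,g_\Gamma(Y_n+u)N_{w^n}'(hu)\|_1=O(h^2). \tag{9}$$

*Proof.* Write $\kappa=\kappa_\nu$ and $q=\kappa u$. By Fourier inversion,

$$M_\nu(u)-N_{w^\nu}(q)=\frac1{2\pi}\int\frac{\hat g_0(h\theta/\kappa)-\hat g(\theta)}{i\theta}\,e^{i\theta u}\,\Theta(\theta)^{\otimes\nu}\,d\theta .$$

The set $\operatorname{dist}(\theta,\Gamma)>\eta$ contributes $O(n^{-L})$. For $|\theta|\ge L\log n$ this follows from the decay of $\hat g$. For $|\theta|\le L\log n$, Lemma 4(c) with $\upsilon=1/(2L)$ gives $\|\Theta(\theta)\|_1^\nu\le e^{-c\sqrt n}$.

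Near $\gamma\in\Gamma$, substitute $\theta=\gamma+\kappa\xi$. Then

$$e^{i\theta u}\Theta(\theta)^{\otimes\nu}=e^{i\gamma(Y_\nu+u)}e^{i\xi q}\,\Theta(\kappa\xi)^{\otimes\nu}.$$

Summing over $\gamma$ gives

$$\frac1{2\pi}\int_{|\kappa\xi|\le\eta}\frac{\hat g_0(h\xi)-\Sigma(\kappa\xi,Y_\nu+u)}{i\xi}\,e^{i\xi q}\,\Theta(\kappa\xi)^{\otimes\nu}\,d\xi .$$

On this range, $\Sigma(\kappa\xi,\phi)=\hat g_0(h\xi)\sum_{l\le L}A_l(\kappa,\phi)(i\xi)^l+O(|h\xi|^{L+1})$ uniformly in real $\phi$. Also $\|\Theta(\kappa\xi)\|_1^\nu\le e^{-c\xi^2}$. Comparison with (7) proves (8).

For (9), split $M_n'(u)=-\frac1{2\pi}\int\hat g(\theta)e^{i\theta u}\Theta(\theta)^{\otimes n}d\theta$ in the same way, and use $\hat g(\gamma+h\xi)=\hat g(\gamma)\hat g_0(h\xi)+O(e^{-|\gamma|}h|\xi|)$. ∎

The function $y\mapsto y_+^{1+is}$ is singular at zero, and $\mathcal M_w$ may have many tiny eigenvalues. The next lemma overcomes this difficulty. It also allows $k$ further systems, with complex weights $z\in\mathbb C^k$. For complex $v,z,\kappa,\phi$ put

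$$t_1=|v|+\|z\|_1+|\kappa|+h,\qquad t_2=|\operatorname{Im}v|+\|\operatorname{Im}z\|_1+|\operatorname{Im}\kappa|+t_1|\operatorname{Im}\phi| .$$

**Lemma 10.** *Let $w$ be admissible, and let $q,s\in\mathbb R$. For every $k\ge0$ there is an operator function $\tilde J_k(v,z,\kappa,\phi)$, holomorphic on $\{t_1<r^2,\ |\operatorname{Im}\phi|<2\}$, with the following properties. The constants do not depend on $w,q,s,k$.*

(i) *$\|\tilde J_k\|_1\le C\exp(C|s|t_2/r)$. In particular, $\tilde J_k$ is bounded if $|s|\le2/r$.*

(ii) *For real arguments, $\|\tilde J_k(v,z,\kappa,\phi)-J_{(w,z)}(q+v,\kappa,\phi,s)\|_1\le C(1+|s|)r^{L/2}$.*

(iii) *$\tilde J_k$ has period $\ell_0$ in $\phi$, and is independent of $\phi$ if $\Gamma=\{0\}$. Permuting the entries of $z$ permutes the last $k$ tensor factors.*

(iv) *At $z_k=0$ we have $\tilde J_k=\tilde J_{k-1}\otimes\rho$, and the partial trace of $\partial_{z_k}\tilde J_k$ over the last system is zero.*

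*Proof.* Take $N_*$ from Lemma 7 for the function $N_w$ at $q$. Define

$$\tilde{\mathcal M}=N_*\otimes\rho_z+\sum_{\substack{l,j\ge0\\1\le l+j\le L}}\frac{A_l(\kappa,\phi)}{j!}\,N_w^{(l+j)}(q)\otimes\rho_z^{1/2}(v+Y_z)^j\rho_z^{1/2}.$$

Write $\tilde{\mathcal M}=(N_*\otimes\rho_z)^{1/2}(1+B)(N_*\otimes\rho_z)^{1/2}$. By Lemma 7,

$$\|N_*^{-1/2}N_w^{(l)}(q)N_*^{-1/2}\|\le Cr^{-l}.$$

Also $|A_l|\le Ct_1^l$ and $\|v+Y_z\|\le Ct_1$. Hence $\|B\|\le Ct_1/r\le1/2$, and so $\|\tilde{\mathcal M}\|_1\le C$.

The operator $B$ is Hermitian for real arguments. Replacing all arguments by their real parts changes it by at most $Ct_2/r$, by the mean value theorem. So the numerical range of $\tilde{\mathcal M}$ lies in the open right half-plane, within the sector $|\arg|\le Ct_2/r$. Using the principal branch, put

$$\tilde J_k=\tilde{\mathcal M}^{1+is}\rho_{(w,z)}^{-is}.$$

This is holomorphic. The Crouzeix–Palencia theorem [4] states that $\|f(A)\|\le(1+\sqrt2)\max|f|$, where $f$ is holomorphic near the numerical range of $A$ and the maximum is taken over that range. Applying it to $\tilde{\mathcal M}^{is}$ proves (i).

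For real arguments, let $Y_z=\sum_yy\,Q'_y$ be the spectral decomposition. Then

$$N_{(w,z)}(q+v)=\sum_yN_w(q+v+y)\otimes\rho_z^{1/2}Q'_y\rho_z^{1/2},$$

and the trace norms of the second factors sum to one. Taylor's formula therefore gives $\|\tilde{\mathcal M}-\mathcal M_{(w,z)}(q+v,\kappa,\phi)\|_1\le Cr^{L+1}$. Since $\tilde{\mathcal M}>0$, Lemma 6 gives (ii). Property (iii) is clear from the definition.

At $z_k=0$ we have $\tilde{\mathcal M}=T_0\otimes\rho$, where $T_0$ is the corresponding operator for $k-1$. Moreover $\partial_{z_k}\tilde{\mathcal M}=T_1\otimes\rho^{1/2}Y\rho^{1/2}$ for some $T_1$. Use an eigenbasis of $\rho$, with eigenvalues $\lambda_a>0$, in the last system. Then $\tilde{\mathcal M}$ is block diagonal.

By Cauchy's formula, the $(a,a)$ block of $\partial_{z_k}\tilde{\mathcal M}^{1+is}$ is the derivative of $T\mapsto T^{1+is}$ at $\lambda_aT_0$ in the direction $\lambda_aY_{aa}T_1$. By homogeneity, this is $\lambda_a^{1+is}Y_{aa}$ times an operator independent of $a$. Multiplying by $\lambda_a^{-is}$ and summing over $a$ produces the factor $\operatorname{Tr}\rho Y=0$. This proves (iv). ∎

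### 3.3. Proof that only frequencies near Λ contribute

**Proposition 11.** *For every $0<\delta\le1/40$, we have $\chi_n(s)=O(n^{-\infty})$ uniformly over all $s$ with $|s|\ge n^\delta$ or $\operatorname{dist}(s,\Lambda)\ge n^{3\delta-1/2}$.*

*Proof.* Group the eigenvalues of $Y_\nu$ into classes modulo $\ell_0$, or into a single class if $\Gamma=\{0\}$. Let $\Pi_y$ be the spectral projector of the class with representative $y$. There are at most $(\nu+1)^d$ classes, and each $\Pi_y$ commutes with $\rho_\nu$. Note that $\rho_\nu^{-is}e^{isX_\nu}=e^{is\nu S}$. By (8) and Lemma 6, for $|s|\le n^K$,

$$\Psi_\nu(u,s)\approx\sum_y\operatorname{Tr}\big[J_{w^\nu}(\kappa_\nu u,\kappa_\nu,y+u,s)\,e^{isX_\nu}\Pi_y\big]. \tag{10}$$

We write $\Delta_af(u)=f(u+a)-f(u)$.

*Step 1: large frequencies.* Let $1/r\le|s|\le n^K$. Fix $u$ and apply Lemma 10 with $w=w^n$, $q=hu$ and $k=0$. For real $|v|\le1$, the term indexed by $y$ in the expression (10) for $\Psi_n(u+v,s)$ is

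$$\approx\operatorname{Tr}\big[\tilde J_0(hv,h,y+u+v)\,e^{isX_n}\Pi_y\big].$$

By (i), this function of $v$ is holomorphic and bounded on the disc of radius $\min\{1,r/(h|s|)\}$. The number $a=\pi/|s|$ is at most $\pi r$ times that radius. Cauchy's estimates therefore give $\Delta_a^L\Psi_n(\cdot,s)\approx0$, uniformly on $\mathbb R$.

Since $e^{-isa}=-1$, formula (5) yields

$$(-2)^L(1+is)\chi_n(s)=-\int e^{isu}\,\partial_u\Delta_a^L\Psi_n(u,s)\,du .$$

Restrict the integral to $|u|\le n$ by (6), and integrate by parts. We get $\chi_n(s)\approx0$. For $|s|>n^K$, Lemma 5 gives $|\chi_n(s)|\le n^{-K}$. As $K$ is arbitrary, this settles all $|s|\ge1/r$.

*Step 2: separating the periodic variable.* From now on let $|s|\le2/r$, and allow any $\nu\in[n,n+m]$. Let $\langle\cdot\rangle$ denote the mean in $\phi$. For $\gamma\in\Gamma$ put $U=e^{isX}e^{-i\gamma Y}$ and

$$\psi_{\nu,\gamma}(q,s)=\Big\langle e^{i\gamma\phi}\operatorname{Tr}\big[J_{w^\nu}(q,\kappa_\nu,\phi,s)\,U^{\otimes\nu}\big]\Big\rangle .$$

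The function $\tilde J_0(0,\kappa_\nu,\cdot)$ is bounded, periodic and holomorphic in a strip. Its Fourier coefficients are therefore $O(e^{-|\gamma|})$ in trace norm. By (ii), $\psi_{\nu,\gamma}\approx0$ for $|\gamma|>L\log n$, and (10) becomes

$$\Psi_\nu(u,s)\approx\sum_{\gamma\in\Gamma,\ |\gamma|\le3/r}e^{-i\gamma u}\,\psi_{\nu,\gamma}(\kappa_\nu u,s).$$

Fix a smooth $\zeta\ge0$ that is supported in $[-2,2]$ and equals one on $[-1,1]$. By (6), we may insert $\zeta(r\kappa_\nu u)$ into (5). Integration by parts gives

$$(1+is)\chi_\nu(s)\approx\sum_{\gamma\in\Gamma,\ |\gamma|\le3/r}I_{\nu,\gamma}(s), \tag{11}$$

where

$$I_{\nu,\gamma}(s)=\int e^{i(s-\gamma)q/\kappa_\nu}\Big(\frac{is}{\kappa_\nu}\zeta(rq)+r\zeta'(rq)\Big)\psi_{\nu,\gamma}(q,s)\,dq .$$

*Step 3: if $|s-\gamma|\ge hr^{-3}$, then $I_{\nu,\gamma}(s)\approx0$.* Put $a=\pi\kappa_\nu/|s-\gamma|\le\pi r^3$. Applying $\Delta_a^L$ to the factor that follows the exponential in $I_{\nu,\gamma}$ multiplies the integral by $(-2)^L$. By Lemma 10, for each $q$ the function $v\mapsto\psi_{\nu,\gamma}(q+v,s)$ is $\approx$ a function that is bounded and holomorphic on $|v|<r^2/2$. So the $L$th difference is $\approx0$. The range of integration has length $O(1/r)$, and the claim follows.

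*Step 4: if $\gamma\notin\Lambda$ and $|s-\gamma|\le hr^{-3}$, then $\psi_{\nu,\gamma}\approx0$.* We may assume $|\gamma|\le L\log n$. Lemma 4(c) with $\upsilon=\delta/L$ gives

$$|\operatorname{Tr}\rho U|\le|\hat Z(\gamma)|+Chr^{-3}\le1-cr .$$

Write $w^\nu=(w,z^0)$, where $z^0$ has $k=\lfloor n^{1/4}\rfloor$ entries. Then $w$ is admissible and $\|z^0\|_1\le r^3$. The function

$$z\mapsto\operatorname{Tr}\big[\tilde J_k(0,z,\kappa_\nu,\phi)\,U^{\otimes\nu}\big]$$

is bounded and holomorphic on $\|z\|_1<r^2/2$. At $z^0$ it therefore differs by $O(r^L)$ from its Taylor polynomial of degree $L$.

That polynomial has at most $(k+1)^L$ monomials, each involving at most $L$ variables. By (iii) and (iv), setting the other variables to zero extracts at least $k-L$ factors $\operatorname{Tr}\rho U$. Every coefficient is thus $O(r^{-2L}(1-cr)^{k-L})=O(n^{-\infty})$. Together with (ii), this proves the claim.

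If $|s|\le1/r$ and $\operatorname{dist}(s,\Lambda)\ge hr^{-3}$, then Steps 3 and 4 cover every term in (11). ∎

### 3.4. Expansion near Λ

For $\gamma\in\Lambda$ and $\tau\in\mathbb R$ define

$$\Xi_n(\gamma,\tau)=\hat Z(\gamma)^{-n}\chi_n(\gamma+\kappa_n\tau)\quad\text{if }|\kappa_n\tau|\le\eta,$$

and put $\Xi_n(\gamma,\tau)=0$ otherwise.

**Proposition 12.** *There are bounded Borel functions $G_0,G_1,\dots$ on $\Lambda\times\mathbb R$ such that, for every $m$, uniformly in $(\gamma,\tau)$,*

$$\Xi_n=\sum_{j<m}G_j\,n^{-j/2}+O(n^{-m/2}).$$

*Each $G_j$ decreases faster than every power of $|\gamma|+|\tau|$. Moreover, $G_0(0,\tau)=e^{-V\tau^2/2}$, and for $j\ge1$ there is $\theta_j>0$ with $G_j(0,\tau)=O(|\tau|^{\theta_j})$ as $\tau\to0$.*

*Proof.* We verify the hypothesis of Lemma 8 for $\kappa_n\Xi_n$, in the supremum norm. Fix $m$ and take $\delta=1/(40m+40)$.

If $|\gamma|>1/r$ or $|\tau|>r^{-3}$, then $\Xi_\nu(\gamma,\tau)=O(n^{-\infty})$ by Proposition 11 with $\delta/2$. So assume $|\gamma|\le1/r$ and $|\tau|\le r^{-3}$. For $s=\gamma+\kappa_\nu\tau$, Lemma 4(a) gives $U^{\otimes\nu}=\hat Z(\gamma)^\nu e^{i\tau X_{w^\nu}}$. Suppressing $q,\phi,\tau$ from the notation, put

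$$H(w,\kappa,s)=\operatorname{Tr}\big[J_w(q,\kappa,\phi,s)\,e^{i\tau X_w}\big].$$

By (11) and Step 3 above, with $s=\gamma+\kappa_\nu\tau$,

$$\kappa_\nu\Xi_\nu(\gamma,\tau)\approx\int e^{i\tau q}\,\frac{is\zeta(rq)+\kappa_\nu r\zeta'(rq)}{1+is}\,\big\langle e^{i\gamma\phi}H(w^\nu,\kappa_\nu,s)\big\rangle\,dq. \tag{12}$$

We will find, for all real $q,\phi$, a holomorphic function $\mathcal F$ with $|\mathcal F|\le C$ on $|\kappa|\le r^9$ such that

$$H(w^\nu,\kappa_\nu,\gamma+\kappa_\nu\tau)\approx\mathcal F(\kappa_\nu)\qquad(n\le\nu\le n+m). \tag{13}$$

*Step 1: symmetric polynomials.* First fix a real $s$ with $|s|\le2/r$. The function $H$ is symmetric in the entries of $w$, and it does not change when a zero entry is appended. For admissible $w$ and $z\in\mathbb C^{L+1}$, consider

$$\tilde H(z,\kappa)=\operatorname{Tr}\big[\tilde J_{L+1}(0,z,\kappa,\phi)\,e^{i\tau X_{(w,z)}}\big].$$

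This is bounded and holomorphic for $|z_i|,|\kappa|\le r^3$, and symmetric in $z$. By (iv) and $\operatorname{Tr}\rho X=0$, its derivative in $z_{L+1}$ vanishes at $z_{L+1}=0$.

Its Taylor polynomial of degree $L$ in $z$ can be written as a polynomial in the power sums $\pi_j(z)=\sum_iz_i^j$, $1\le j\le L$. This polynomial has weighted degree at most $L$, where $\pi_j$ has weight $j$. Differentiate in $z_{L+1}$ at zero. The result is the partial derivative in $\pi_1$, evaluated at the power sums of $z_1,\dots,z_L$, and it vanishes. These power sums are algebraically independent, so $\pi_1$ does not occur.

We thus obtain a polynomial $\mathcal T_w(\pi;\kappa)$ in $\pi=(\pi_2,\dots,\pi_L)$. Its coefficients of weighted degree $j$ are holomorphic and $O(r^{-3j})$ on $|\kappa|\le r^3$. By (ii),

$$H((w,z),\kappa,s)\approx\mathcal T_w(\pi(z);\kappa)\qquad(z\in[-h,h]^{L+1},\ 0\le\kappa\le h). \tag{14}$$

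*Step 2: changing the weights.* Let $|z_0|\le h$. Apply (14) to $w$ and to $(w,z_0)$. It shows that

$$\mathcal T_{(w,z_0)}(\pi;\kappa)\approx\mathcal T_w(\pi+\pi(z_0);\kappa) \tag{15}$$

whenever $\pi=\pi(z)$ with $z\in[-h,h]^L$.

On the finite-dimensional space of polynomials of weighted degree at most $L$, the supremum over $\{\pi(z):z\in[-1,1]^L\}$ is a norm. By equivalence of norms and rescaling, (15) therefore holds on any box $|\pi_j|\le C_1h^j$ with $C_1$ fixed.

Now pass from $w^n$ to $w^\nu$ as follows. Alternately delete an entry $h$ and add an entry $\kappa_\nu$, $n$ times, and then add the remaining $\nu-n$ entries. Every intermediate vector $w$ is admissible. It also satisfies $|\pi_j(w^\nu)-\pi_j(w)|\le Ch^j$, because $n|\kappa_\nu^j-h^j|\le Ch^j$.

By (15), each of the $O(n)$ steps changes $\mathcal T_w(\pi(w^\nu)-\pi(w);\kappa_\nu)$ by an amount $\approx0$. The final value is $\mathcal T_{w^\nu}(0;\kappa_\nu)\approx H(w^\nu,\kappa_\nu,s)$. Since $\pi_j(w^\nu)=\kappa_\nu^{j-2}$, we conclude that

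$$H(w^\nu,\kappa_\nu,s)\approx\mathcal F_s(\kappa_\nu),\qquad \mathcal F_s(\kappa)=\mathcal T_{w^n}\big((\kappa^{j-2}-h^{j-2})_{j=2}^L;\kappa\big).$$

The entry with $j=2$ is zero. For $j\ge3$ and complex $|\kappa|\le r^9$, the $j$th entry is at most $2r^{9(j-2)}\le2r^{3j}$ in modulus. So $\mathcal F_s$ is holomorphic and bounded on $|\kappa|\le r^9$.

*Step 3: changing $s$.* For $0\le\kappa\le h$ we have $\mathcal M_w=\rho_w^{1/2}f(Y_w)\rho_w^{1/2}$ with a real function $f$ satisfying $|f|\le C$. Hence $\operatorname{Tr}\mathcal M_w^2\rho_w^{-1}\le C$.

Let $|a\rangle$ run over orthonormal eigenvectors of $\mathcal M_w$ with positive eigenvalues $m_a$. Let $|b\rangle$ run over a common eigenbasis of $\rho_w$ and $X_w$ on $\operatorname{supp}\rho_w$, with eigenvalues $\lambda_b$ and $x_b$. Then

$$H(w,\kappa,s)=\sum_{a,b}m_a(m_a/\lambda_b)^{is}\,|\langle a|b\rangle|^2e^{i\tau x_b}.$$

For $|\operatorname{Im}s|\le1$, we have $|(m_a/\lambda_b)^{is}|\le m_a/\lambda_b+\lambda_b/m_a$. So the sum is holomorphic in this strip and bounded by $\operatorname{Tr}\mathcal M_w^2\rho_w^{-1}+1$.

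Lagrange interpolation in $s$ at the nodes $\gamma+jr$, $0\le j\le L$, thus has error $O(r^{L+1})$ at $s=\gamma+\kappa_\nu\tau$. Let $\mathcal L_j$ be the Lagrange basis polynomials for the nodes $0,\dots,L$. Then (13) holds with

$$\mathcal F(\kappa)=\sum_{j=0}^L\mathcal L_j(\kappa\tau/r)\,\mathcal F_{\gamma+jr}(\kappa).$$

*Step 4: conclusion.* With $s=\gamma+\kappa\tau$, the fraction in (12) is also a bounded holomorphic function of $\kappa$ on $|\kappa|\le r^9$. Take the $m$th divided difference in (12), for each $q,\phi$ separately. By Cauchy's estimates, the holomorphic part contributes $O(r^{-9m})$ to the integrand. The errors are multiplied by $O(n^{3m/2})$, which is harmless for large $L$. Integration over $|q|\le2/r$ gives the bound $O(r^{-9m-1})=O(n^{1/4})$.

By Lemma 8, $\kappa_n\Xi_n$ has a complete expansion. Its constant term is zero because $|\Xi_n|\le1$. This gives the $G_j$.

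Their remaining properties follow by induction on $j$ from

$$G_j=n^{j/2}\Big(\Xi_n-\sum_{i<j}G_i\,n^{-i/2}\Big)+O(n^{-1/2}),$$

which holds for every $n$. For large $|\gamma|+|\tau|$, choose $n=\lceil(|\gamma|+|\tau|)^K\rceil$. Proposition 11, with $\delta$ small in terms of $K$, gives $\Xi_n(\gamma,\tau)=O(n^{-\infty})$. Hence $G_j=O((|\gamma|+|\tau|)^{-K/2})$ for every $K$.

Li's theorem implies $R_n(x\sqrt n)\to\Phi(x/\sqrt V)$. The upper bound follows by using his tests at any $x'>x$. The lower bound follows because a minimizing test has $\beta_n(T)\le e^{-nD-x\sqrt n}$. Thus $G_0(0,\tau)=e^{-V\tau^2/2}$.

Finally, $|\Xi_n(0,\tau)-1|\le Cn|\tau|$ for small $\tau$, by Lemma 5. Choosing $n=\lceil|\tau|^{-c}\rceil$ with $c>0$ sufficiently small gives the bound on $G_j(0,\tau)$. ∎

### 3.5. Proof of Theorem 3

*The expansion.* Fourier inversion gives

$$R_n(x\sqrt n)-\Phi(x/\sqrt V)=\frac1{2\pi}\int e^{-isx\sqrt n}\,\frac{\chi_n(s)-e^{-nVs^2/2}}{-is}\,ds .$$

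We claim that, with $\phi=\phi_n(x)$, this equals

$$\frac1{2\pi}\sum_{\gamma\in\Lambda}e^{-i\gamma\phi}\int_{|h\tau|\le\eta}e^{-i\tau x}\,\frac{\sum_{j<m}h^jG_j(\gamma,\tau)-\mathbf 1_{\gamma=0}\,G_0(0,\tau)}{-i(\gamma+h\tau)}\,h\,d\tau+O(h^m\log n).$$

For large $K$, the ranges $|s|\le n^{-K}$ and $|s|\ge n^K$ contribute $O(h^m)$ to both expressions, where $s=\gamma+h\tau$ in the second. This follows from Lemma 5 and the bounds on $G_j$. In between, Proposition 11 removes the frequencies with $\operatorname{dist}(s,\Lambda)>\eta$. Proposition 12 applies to the others, and $\int ds/|s|=O(\log n)$. This proves the claim.

For $\gamma\ne0$, expand $h/(\gamma+h\tau)$ in powers of $h$. For $\gamma=0$ this factor is $1/\tau$, and $G_j(0,\tau)/\tau$ is integrable for $j\ge1$. Extend the integrals to $\mathbb R$.

The coefficient $b_j(x,\phi)$ of $h^j$ is then the Fourier transform, over $\Lambda\times\mathbb R$, of an integrable and rapidly decreasing function. So it is smooth and bounded. It is real, because $\Xi_n(-\gamma,-\tau)=\overline{\Xi_n(\gamma,\tau)}$. Using $m+1$ in place of $m$ removes the logarithm and proves (4). The terms of order $h$ also show that

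$$P(x,\phi)=\frac1{2\pi}\sum_{\gamma\in\Lambda}\int e^{-i\gamma\phi-i\tau x}\,G_0(\gamma,\tau)\,d\tau. \tag{16}$$

*The inequality.* For a nonlattice pair, $P$ is the normal density with variance $V$, and there is nothing to prove. So assume that the pair is lattice, and hence $\Gamma\ne\{0\}$. Fix $(\gamma,\tau)\in\Lambda\times\mathbb R$, and put $s=\gamma+h\tau$ and $N=N_{w^n}$.

Let $u_0\in\ell_0\mathbb Z$, $q=hu_0$ and $u\in[u_0,u_0+\ell_0]$. Apply Lemma 7 with $L=1$ and with $h^{1/2}$ in place of $r$. Together with (8), it gives $N_*$ such that

$$\|M_n(u)-N_*\|_1=O(h),\qquad 0\le-N'(q)\le Ch^{-1/2}N_* .$$

By Lemma 6, $\|(M_n(u)^{is}-N_*^{is})N_*^{1/2}\|_2=O(h^{1/2})$. Hence $\|(M_n(u)^{is}-N_*^{is})(-N'(q))^{1/2}\|_2=O(h^{1/4})$, and so

$$\|(M_n(u)^{is}-M_n(u_0)^{is})N'(q)\|_1=O(h^{1/4}).$$

In view of (9), the first integrand in (5) equals

$$h\,e^{i\gamma u+i\tau q}\operatorname{Tr}\big[(e^{nS}M_n(u_0))^{is}\,g_\Gamma(Y_n+u)\,(-N'(q))\big]+O(h^{5/4}).$$

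Integrate over the period, and sum over $|u_0|\le h^{-9/8}$. The other values of $u$ are negligible by (6). We obtain

$$\Xi_n(\gamma,\tau)=\hat g(\gamma)\,\ell_0h\sum_{u_0}\hat Z(\gamma)^{-n}e^{i\tau q}\operatorname{Tr}\big[(e^{nS}M_n(u_0))^{i(\gamma+h\tau)}e^{-i\gamma Y_n}(-N'(q))\big]+o(1).$$

Here $\hat Z$ is a character of $\Lambda$, the operators $M_n(u_0)$ and $e^{-i\gamma Y_n}$ commute, and $-N'(q)\ge0$. So the sum is a positive definite function on $\Lambda\times\mathbb R$.

It follows that $G_0(\gamma,\tau)/\hat g(\gamma)$ is positive definite. It is continuous at the origin, since it is Gaussian for $\gamma=0$. By Bochner's theorem, it is the transform of a probability measure $\mathsf m$ on $(\mathbb R/\ell\mathbb Z)\times\mathbb R$, whose second marginal is normal with variance $V$.

Now $(1+i\gamma)\hat g(\gamma)$ is the transform of $g-g'=2F(1-F)^2>0$. By (16), $\ell^{-1}(P-\partial_\phi P)$ is the density of the convolution, in $\phi$, of $\mathsf m$ with the $\ell$-periodization of $g-g'$. That periodization has a positive lower bound. Hence $P-\partial_\phi P$ is at least a positive multiple of the normal density in $x$. ∎

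### 3.6. Proof of Theorem 2

The set of achievable error pairs is compact and convex. By duality, with $\varepsilon=\Phi(x/\sqrt V)$ and $\mathcal R_n(v)=\sqrt n\,(R_n(x\sqrt n+v)-\varepsilon)$,

$$\alpha_n^*(x)=\varepsilon+h\sup_v\{\mathcal R_n(v)-e^v\},\qquad \beta_n^*(\varepsilon)=h\,e^{-nD-x\sqrt n}\sup_v e^{-v}\mathcal R_n(v). \tag{17}$$

The two functions being maximized are concave in $e^v$ and in $e^{-v}$, respectively. So any local maximum is global.

By Theorem 3, $\mathcal R_n(v)=\mathcal K(v)+O(h^m)$, where $\phi=\phi_n(x)$ and

$$\mathcal K(v)=\frac{\Phi((x+hv)/\sqrt V)-\Phi(x/\sqrt V)}h+\sum_{j=1}^mh^{j-1}b_j(x+hv,\phi+v).$$

This is smooth in $(v,x,\phi,h)$, including at $h=0$.

At $h=0$, the function $\mathcal K'(v)=P(x,\phi+v)$ is periodic or constant, and $\mathcal K'-\mathcal K''>0$. Evaluating at a minimum of $\mathcal K'$ shows that $\mathcal K'>0$. Hence $e^{-v}\mathcal K'$ decreases from $\infty$ to $0$, and $\mathcal K-\mathcal K'$ increases from $-\infty$ to $\infty$, both with nonvanishing derivative. So each of $\mathcal K-e^v$ and $e^{-v}\mathcal K$ has exactly one critical point, which is a nondegenerate maximum. The maximum of $e^{-v}\mathcal K$ is positive, since $\mathcal K=\mathcal K'$ there.

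Let $x$ range over a compact set, and choose a compact interval $I$ that contains all these critical points in its interior. By the implicit function theorem, for small $h$ the two maxima over $I$ are smooth functions of $(x,\phi,h)$, with the same periodicity in $\phi$.

Replacing $\mathcal K$ by $\mathcal R_n$ changes these maxima by $O(h^m)$, and they are still attained in the interior of $I$. They are therefore the suprema in (17). Taylor expansion in $h$ of the first, and of the logarithm of the second, gives (2) and (3). The coefficient of a given power of $h$ does not depend on $m$ or on the compact set. ∎

## 4. Necessity of the hypotheses

**Theorem 13.** *Assume $V>0$.*

(a) *If $\rho$ and $\sigma$ commute, there are no coefficient functions for which (3) holds, locally uniformly, for all $m$. For a nonlattice pair, no finite expansion of this form has a uniform remainder $o(n^{2-d})$. For a lattice pair, (3) already fails for $m=1$.*

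(b) *If $\rho$ is pure and $Z$ takes three values, then (3) holds for all $m$ if and only if the pair is tame.*

In particular, a tame pair with $V>0$ has the complete expansion (3) exactly when its states do not commute.

*Proof.* (a) By the Neyman–Pearson lemma, $\beta_n^*$ is piecewise affine. The lengths of its pieces are the masses of the atoms of the log-likelihood ratio under $\rho_n$.

Suppose that the pair is nonlattice, and fix a compact interval $I\subset(0,1)$. By Chebyshev's inequality, $O(n^{(d-1)/2})$ types carry all but $|I|/2$ of the probability. So $\beta_n^*$ is affine on some $[\varepsilon-a,\varepsilon+a]\subset I$ with $a=cn^{(1-d)/2}$.

Suppose $-\log\beta_n^*=W_n+o(n^{2-d})$ on $I$, where $W_n$ is a finite expansion as in (3), viewed as a function of $\varepsilon$. Then $W_n'\asymp\sqrt n$ and $W_n''=O(\sqrt n)$. The identity $\beta_n^*(\varepsilon+a)+\beta_n^*(\varepsilon-a)=2\beta_n^*(\varepsilon)$ gives

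$$\cosh(aW_n'(\varepsilon))=1+o(n^{2-d}).$$

But the left side is at least $1+c'n^{2-d}$ with $c'>0$, a contradiction.

Suppose next that the pair is lattice and that (3) holds for $m=1$. Pass to a subsequence along which $\phi_n(0)\to\phi$ modulo $\ell$. Then, locally uniformly in $v$,

$$\sqrt n\,e^{nD}\beta_n^*\Big(\frac12+\frac v{\sqrt{2\pi nV}}\Big)\longrightarrow e^{-v-c_0(0,\phi+v)}.$$

By the local limit theorem, the functions on the left have a bounded number of affine pieces in each compact interval. The limit is therefore piecewise affine. Being smooth, it is affine on $\mathbb R$. This is impossible, since it is positive and not constant.

(b) A pure $\rho$ with $V>0$ does not commute with $\sigma$. So Theorem 2 gives one direction. For the other, suppose that the pair is not tame, and hence not lattice, but that (3) holds for all $m$.

Use $R_n(t)=\min_\varepsilon\{\varepsilon+e^{nD+t}\beta_n^*(\varepsilon)\}$, with $t=x\sqrt n$ and $\varepsilon=\Phi((x+hv)/\sqrt V)$. The function being minimized is convex in $\varepsilon$. Its rescaled limit $v\,\partial_x\Phi(x/\sqrt V)+e^{-v-c_0(x)}$ has a nondegenerate minimum. As in Section 3.6, it follows that $R_n(x\sqrt n)$ is, locally uniformly and for every $m$, a smooth function of $(x,h)$ up to $O(h^m)$.

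Since $\rho$ is pure, $M_n(u)$ is a scalar and $S=0$. The eigenvalue count (20) in the Appendix gives

$$M_n\big(t-\log(1-R_n(t))\big)=1-R_n(t)\qquad\text{if }R_n(t)<1. \tag{18}$$

Invert the change of variable, and note that $|M_n'|\le1$. We find that $M_n(q\sqrt n)$ is also, locally uniformly, a smooth function of $(q,h)$ up to $O(h^m)$. Repeated integration by parts then shows that, uniformly for $1\le s\le n$,

$$\int\zeta(hu)e^{isu}(-M_n'(u))\,du=O(n^{-\infty}). \tag{19}$$

On the other hand, the density $-M_n'$ has characteristic function $\hat g\,\hat Z^n$. So the left side of (19) equals

$$\frac1{2\pi}\int\hat\zeta(-\tau)\,\hat g(s+h\tau)\,\hat Z(s+h\tau)^n\,d\tau .$$

Two elements of $\mathcal D$ have an exponentially approximable ratio. As $Z$ has three values, they generate $\mathcal D$ over $\mathbb Z$. Hence there are $c>0$ and arbitrarily large $s$ with $|e^{is\omega}-1|\le Ce^{-cs}$ for all $\omega\in\mathcal D$.

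For such $s$, take $n=\lfloor e^{cs/2}\rfloor$. Then, uniformly in $\tau$,

$$\hat Z(s+h\tau)^n=e^{isn(Z_0-D)}\big(\hat Z(h\tau)^n+o(1)\big).$$

For $|\tau|\le\sqrt n$, the ratio $\hat g(s+h\tau)/\hat g(s)$ is bounded and tends pointwise to one. Larger $\tau$ contribute $O(n^{-\infty})$. By the central limit theorem, the integral has modulus $(c'+o(1))\hat g(s)$ with $c'>0$. Since $\hat g(s)\ge n^{-C}$, this contradicts (19). ∎

## 5. Concluding remarks

For commuting states, the curve $\varepsilon\mapsto\beta_n^*(\varepsilon)$ is a polygon, and its edges are visible at a fixed power of $n$. For tame noncommuting states, Theorem 2 shows that the curve is smooth to every power of $n$. This includes lattice pairs, for which the steps of the classical problem are replaced by smooth oscillations.

Our proof constructs the coefficients as limits of divided differences, and we do not give closed formulas for them in general. For pure $\rho$ they can be computed from (17) and (18), because $1-M_n$ is then the distribution function of a logistic variable plus a sum of $n$ independent copies of $Z-D$.

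The constants in the remainders depend on the states. The exact arithmetic condition for a complete expansion is settled here only in the situation of Theorem 13(b). For other pairs we have shown that tameness is sufficient, but it need not be necessary.

## Appendix: Proof of lemmas

**Proof of Lemma 4.** We have

$$e^{i\theta Y}\rho e^{-i\theta Y}-\rho=\sum_{\mu,\mu'}\big((\mu/\mu')^{i\theta}-1\big)Q_\mu\rho Q_{\mu'},$$

which vanishes for $\theta\in\Gamma$. For $\gamma\in\Lambda$, the unitary $e^{i\gamma X}e^{-i\gamma Y}$ on $\operatorname{supp}\rho$ has expectation $\hat Z(\gamma)=e^{i\gamma(Z_0-D)}$ in $\rho$. This has modulus one, so the unitary is that scalar. This proves (a).

For a nonempty $\mathcal S\subseteq\mathcal D$, put $q_{\mathcal S}(\theta)=\sum_{\omega\in\mathcal S}|e^{i\theta\omega}-1|^2$. The number $\|\Theta(\theta)\|_1$ is the fidelity of $\rho$ and $e^{i\theta Y}\rho e^{-i\theta Y}$. The Fuchs–van de Graaf inequality [7] gives

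$$1-\|\Theta(\theta)\|_1^2\ge\tfrac14\|e^{i\theta Y}\rho e^{-i\theta Y}-\rho\|_1^2\ge c\,q_\Omega(\theta).$$

This implies (b). Expanding the square also gives $1-|\hat Z(\theta)|^2\ge c\,q_{\mathcal D}(\theta)$.

For (c), it therefore suffices to show that $q_{\mathcal S}(\theta)\ge c_\upsilon e^{-\upsilon|\theta|}$ when $\theta$ is at distance at least $\eta$ from the zeros of $q_{\mathcal S}$. If all ratios in $\mathcal S$ are rational, this follows from periodicity.

Otherwise, choose $\omega_1,\omega_2\in\mathcal S$ with $\vartheta=\omega_2/\omega_1$ irrational. Write $\theta\omega_i/2\pi=k_i+\epsilon_i$, with integers $k_i$ and $|\epsilon_i|\le1/2$. Then $q_{\mathcal S}(\theta)\ge c(\epsilon_1^2+\epsilon_2^2)$. If $k_1=0$, then $|\epsilon_1|\ge\eta|\omega_1|/2\pi$. If $k_1\ne0$, use $|\vartheta||\epsilon_1|+|\epsilon_2|\ge\operatorname{dist}(k_1\vartheta,\mathbb Z)$ together with tameness. ∎

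**Proof of Lemma 5.** The function $R_n$ is nondecreasing, and it is concave in $e^t$ with slope at most $e^{nD}$. It tends to zero at $-\infty$ and equals one for $t\ge Cn$. So it has a density $p_n(t)\le e^{nD+t}$ that vanishes for $t\ge Cn$. This gives $|\chi_n'|\le Cn$. Since $e^{-t}p_n(t)$ is nonincreasing, $p_n-p_n'$ is a probability measure. Its transform is $(1+is)\chi_n(s)$, which gives the bound on $|\chi_n|$.

Note that $e^{nD}\sigma_n=e^{-nS}e^{Y_n}$. Let $\lambda>0$ and $u=t-nS-\log\lambda$. Then

$$\rho_n-e^{nD+t}\sigma_n-\lambda=\rho_n-\lambda F(Y_n+u)^{-1}.$$

Apply the congruence by $F(Y_n+u)^{1/2}$, and use that $AA^\dagger$ and $A^\dagger A$ have the same nonzero eigenvalues. This gives the Birman–Schwinger identity

$$\#\{\text{eigenvalues of }\rho_n-e^{nD+t}\sigma_n\text{ above }\lambda\}=\#\{\text{eigenvalues of }M_n(u)\text{ above }\lambda\}. \tag{20}$$

The integral of the left side over $\lambda>0$ is $1-R_n(t)$. For $0<\operatorname{Re}z<1$, Fubini's theorem therefore gives

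$$\int e^{zt}p_n(t)\,dt=z\int e^{zt}(1-R_n(t))\,dt=\frac{z\,e^{znS}}{1+z}\int e^{zu}\operatorname{Tr}M_n(u)^{1+z}\,du .$$

Integrate by parts, using $\partial_u\operatorname{Tr}M_n^{1+z}=(1+z)\operatorname{Tr}M_n^zM_n'$, and let $z\to is$. Dominated convergence applies because $0\le-M_n'(u)\le C_ne^{-|u|}$. This proves (5).

Finally, $|\partial_u\Psi_n|\le|1+is|\operatorname{Tr}(-M_n'(u))$. The last trace is the density of a logistic variable plus a sum of $n$ independent, bounded, centered variables. Hoeffding's inequality gives (6). ∎

**Proof of Lemma 6.** Since $B\ge0$, we have $\operatorname{Tr}A_-\le\|A-B\|_1$, and so $\|A_+-B\|_1\le2\|A-B\|_1$. The Powers–Størmer inequality [17] gives

$$\|A_+^{1/2}-B^{1/2}\|_2^2\le\|A_+-B\|_1 .$$

The function $y\mapsto y^{1+2is}$ on $[0,\infty)$ has Lipschitz constant $|1+2is|$. Expanding in the two eigenbases shows that the same constant applies to positive matrices in the Hilbert–Schmidt norm. This bounds the first term. For the second, write

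$$A_+^{1+is}-B^{1+is}=(A_+^{1/2+is}-B^{1/2+is})A_+^{1/2}+B^{1/2+is}(A_+^{1/2}-B^{1/2})$$

and apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 7.** For $j=0,\dots,L$, Taylor's formula gives

$$N(q+jr)=\sum_{l=0}^L\frac{j^l}{l!}\,r^lN^{(l)}(q)+W_j,\qquad\|W_j\|_1\le Cr^{L+1}.$$

Let $N_*$ be the sum of $N(q)$, of $\sum_j|W_j|$, and of the multiple of the identity that has trace $r^{L+1}$. Since $0\le N(q+jr)\le N(q)$, we have

$$-N_*\le N(q+jr)-W_j\le N_* .$$

Inverting the Vandermonde matrix expresses each $r^lN^{(l)}(q)$ as a real linear combination of these $L+1$ operators, with coefficients that depend only on $L$. ∎

**Proof of Lemma 8.** Let $f_n^{[j]}$ be the divided difference at $\kappa_n,\dots,\kappa_{n+j}$. Then

$$f_n^{[j-1]}-f_{n+1}^{[j-1]}=(\kappa_n-\kappa_{n+j})f_n^{[j]},\qquad\kappa_n-\kappa_{n+j}=O(n^{-3/2}).$$

So if $f_n^{[j]}=O(n^a)$ with $a<1/2$, then $f_n^{[j-1]}$ converges to some $G$, with error $O(n^{a-1/2})$. After subtracting $G\kappa_n^{j-1}$ from $f_n$, the divided differences of order $j-1$ are $O(n^{a-1/2})$.

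Start with $j=m$ and $a=1/4$, and repeat this $m$ times. We find that $f_n$ is a polynomial in $\kappa_n$ of degree less than $m$, up to $O(n^{1/4-m/2})$. The coefficients are unique, and $m$ is arbitrary. ∎
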